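# Two-step Bayesian inference from one observed field in polynomial PDE systems with a generic source

Claude

*Autonomous unpublished manuscript*

Two-step methods for regression driven by partial differential equations (PDEs) need neither a solver nor boundary conditions, but their theory requires every field in the equation to be measured. We treat polynomial systems in which one scalar field is observed with noise and all other fields are hidden. The hidden equations are assumed to be solved for the derivative in one coordinate, and the observed equation contains a known source $g(t)$. We prove a universal input theorem for every such system. For almost every source, and simultaneously for all smooth solutions, finitely many derivatives of the observed field at a point determine the value there of any given element of an explicit observation algebra. Conversely, no source separates analytic hidden states on which this algebra agrees. Suppose further that the hidden fields are quotients of elements of the algebra with nonvanishing denominators, and that the parameter would be regularly identified from complete data. For almost every source we then obtain nearly Lipschitz stability, and a Bernstein–von Mises theorem at the rate $n^{-1/2}$ for a solver-free projection posterior. The examples are three-dimensional convection observed through temperature and a spatial epidemic observed through counts of infectives.

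**Keywords:** Partial differential equation, Hidden fields, Two-step method, Projection posterior, Bernstein–von Mises theorem, Universal input, Differential algebra.

## 1. Introduction

Suppose that a response $Y$, recorded at a space-time location $t\in T=[0,1]^s$, has the exponential family density $\exp\{yf(t)-\psi(f(t))\}$. The function $f$ takes values in an open interval $\Xi$ on which $\psi''>0$. It describes a physical field $u=\Lambda(f)$ through a known smooth function $\Lambda$. This field is coupled to fields $v=(v_1,\dots,v_d)$, which are never measured, by the system

$$\frac{\partial v}{\partial t_1}=G\big(t,(D^ru,D^rv:|r|\le\alpha,\ r_1=0),\theta\big),\tag{1.1}$$

$$H\big(t,(D^ru:|r|\le\alpha),(D^rv:|r|\le\alpha,\ r_1=0),\theta\big)=g\big(\rho(t,(D^ru:|r|\le\alpha))\big).\tag{1.2}$$

Here $\alpha\ge1$, and $\theta$ lies in a compact set $\Theta\subset\mathbb R^p$. The maps $G$, $H$, $\rho$ are polynomials with values in $\mathbb R^d$, $\mathbb R$, $\mathbb R^s$. The *source* $g\in C^\infty(\mathbb R^s)$ is known.

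The basic case is $\rho=t$, in which $g$ is a forcing term. If $t$ consists of time $\tau$ and space $x$, the choices $\rho=(x,u)$ and $\rho=(u,\nabla_xu)$ allow time-invariant and translation-invariant models. The coordinate $t_1$ need not be time, and equations of higher order in $t_1$ are covered by enlarging $v$. We do not assume well-posedness, and no initial or boundary conditions are given.

The two-step method of Varah [26] smooths the data and chooses $\theta$ to make the residual of the equation small. For ordinary differential equations (ODEs), Brunel [6] proved $\sqrt n$-consistency and Bhaumik and Ghosal [2] developed a Bayesian version. Bhaumik, Shi and Ghosal [3] extended that version to PDEs and generalized regression. Other $\sqrt n$ results for PDE parameters are due to Xun et al. [29], Magra et al. [18], and Atchadé and Mukherjee [1]. In these PDE papers the unknown of the equation is the observed field.

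In applications, one often measures a dye but not the flow, or the infectives but not the susceptibles. The first step then supplies nothing to substitute for the missing fields. For ODEs this can be handled by profiling [10, 19, 21], since hidden components add only finitely many unknown initial values. For PDEs they add unknown functions. Numerical work suggests that recovery can still succeed [11, 20]. However, it is not evident that the hidden fields are identifiable, and identifiability alone gives no rate in an infinite-dimensional problem.

The closest identifiability results are of three kinds.

1. For finite-dimensional control systems, the universal input theorems of Sontag [24] and Sussmann [25] show that a generic input separates all states that any input separates. See also [12, 15, 28]. Delay embedding theorems for PDEs, such as [22], reduce to finite dimensions by restricting to an attractor.
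2. Byrne et al. [8] characterize the identifiable parameters of a rational PDE model at its generic solution, in the sense of differential algebra. For actual solutions they give a sufficient Wronskian condition, to be checked separately.
3. Boullé et al. [5] prove that almost every input identifies a linearly parameterized analytic system if some input does. Their response is fully observed, and they list partial observation and stability under noise as open questions.

We give three results. Theorem 2.1 is a universal input theorem for all systems (1.1)–(1.2). Its exceptional set of sources does not depend on the parameter or the solution, and neither does the number of derivatives needed. Theorem 2.2 gives stability with any Hölder exponent below one, under an algebraic observability condition and identifiability of $\theta$ from complete data. Under the same conditions, Theorem 2.3 is a Bernstein–von Mises theorem for a two-step posterior. For these systems, therefore, almost every source makes one field sufficient for inference at the parametric rate.

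Two observations drive the proofs. First, $u$ can be regarded as an input to (1.1), with output $H$. We show that an input which fails to be universal satisfies one fixed nontrivial PDE. Second, the Taylor polynomials of degree $K$ of the resulting outputs have only $O(K^{s-1})$ degrees of freedom, whereas those of a source have order $K^s$. Counts of this kind are familiar from Gromov's treatment of generic differential operators [14, Section 2.3.8].

We write $j^Lw(t)=(D^rw(t):|r|\le L)$, and $\|\cdot\|$ is the Euclidean norm. Function spaces and integrals refer to $T$. The $L_2$-Sobolev space of order $j$ is $W^j$, and $W^{-j}$ is the dual of $W_0^j$. We put $\sigma=\alpha+s+1$ and denote the Hilbert norm of $W^{-\sigma}$ by $\|\cdot\|_*$, also for vector-valued functions. A *solution* is a triple $(u,v,\theta)$ satisfying (1.1)–(1.2) with $u,v\in C^\infty(T)$.

Section 2 describes the method and states the theorems. They are proved in Section 3 with the help of lemmas from Section 4. Section 5 verifies the conditions in two examples, and Section 6 discusses limitations.

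## 2. Method Descriptions and Main Results

### 2.1. What One Field Determines

Introduce indeterminates

$$U=(u^{(r)}:r\in\mathbb N^s),\qquad Z=(\theta_j,\ v_i^{(r)}:j\le p,\ i\le d,\ r_1=0),$$

and let $\mathcal A=\mathbb R[t,U,Z]$. Thus $H$ and the components of $G$ and $\rho$ belong to $\mathcal A$. For $a\in\mathcal A$, let $a[u,v,\theta]$ be the function of $t$ obtained by substituting $D^ru$ for $u^{(r)}$ and $D^rv_i$ for $v_i^{(r)}$. We call the value of $Z$ at a point the *hidden state* there.

Let $e_j$ be the $j$th unit multi-index. Define derivations $D_1,\dots,D_s$ of $\mathcal A$ by letting $D_j$ act as $\partial/\partial t_j$ on $t$ and $\theta$, and by

$$D_ju^{(r)}=u^{(r+e_j)},\qquad D_jv_i^{(r)}=v_i^{(r+e_j)}\quad(j\ge2),\qquad D_1v_i^{(r)}=D^rG_i .$$

They commute, and they agree with ordinary differentiation along functions satisfying (1.1). We also use the derivations $\partial^{(r)}=\partial/\partial u^{(r)}$.

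The *observation algebra* $\mathcal B$ is the smallest subalgebra of $\mathcal A$ that contains $t$, $U$, $H$ and is stable under all $D_j$ and all $\partial^{(r)}$. It does not depend on $g$. Put $\mathcal B_0=\mathcal B\cap\mathbb R[t,Z]$. Taylor's formula expresses $b|_{U=0}$ as a polynomial in $U$ and the $U$-derivatives of $b$. Applying this to the derivatives of $b\in\mathcal B$ shows that

$$\text{every coefficient of }b\in\mathcal B,\text{ as a polynomial in }U,\text{ lies in }\mathcal B_0.\tag{2.1}$$

So elements of $\mathcal B$ are found by repeatedly differentiating and reading off coefficients.

A point is *regular* for $u$ if the Jacobian matrix of $t\mapsto\rho[u](t)$ is nonsingular there. If $\rho=t$, every point is regular. If $\rho=(x,u)$, regularity means $\partial_\tau u\ne0$.

**Theorem 2.1.** *For any polynomials $G,H,\rho$ there are an integer $K$ and a set $\mathcal G\subset C^\infty(\mathbb R^s)$ with the following properties.*

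*(i) For every $g_0\in C^\infty(\mathbb R^s)$, we have $g_0+P\in\mathcal G$ for Lebesgue almost every polynomial $P$ of degree at most $K$.*

*(ii) For each $b\in\mathcal B$ there is an integer $L$ such that the following holds for every $g\in\mathcal G$ and every two solutions $(u,v,\theta)$ and $(u',v',\theta')$. If $t$ is regular for $u$ and $j^Lu(t)=j^Lu'(t)$, then*
$$b[u,v,\theta](t)=b[u',v',\theta'](t).$$

*(iii) Let $u,v,v'$ be analytic near $t$, and let both $(u,v,\theta)$ and $(u,v',\theta')$ satisfy (1.1). Suppose that every element of $\mathcal B_0$ takes the same value on their two hidden states at $t$. Then, for any source $g$, one triple satisfies (1.2) near $t$ if and only if the other does.*

Property (i) is what we mean by "almost every source". It is prevalence in the sense of [16], and it allows $P$ to be arbitrarily small. Parts (ii) and (iii) show that a single source in $\mathcal G$ separates, at regular points, all analytic hidden states that any source can separate.

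### 2.2. Stability

Define the residual

$$F(u,v,\theta)=(F_1,F_2)=\Big(\frac{\partial v}{\partial t_1}-G[u,v,\theta],\ H[u,v,\theta]-g(\rho[u])\Big).$$

Let $(u_0,v_0,\theta_0)$ be the true solution. Call $z\in\mathcal A$ *observable* if there is a denominator $c\in\mathcal B$ such that $cz\in\mathcal B$ and $c[u_0,v_0,\theta_0]$ has no zero on $T$. We use the following conditions.

**(A1)** $g\in\mathcal G$, every point of $T$ is regular for $u_0$, and $\theta_0$ is interior to $\Theta$.

**(A2)** Each hidden field $v_i=v_i^{(0)}$ is observable.

**(A3)** For $\theta\in\Theta$, $F(u_0,v_0,\theta)\equiv0$ implies $\theta=\theta_0$. The functions $\partial F(u_0,v_0,\theta_0)/\partial\theta_j$, $j\le p$, are linearly independent.

Condition (A3) concerns the experiment in which all fields are known. It corresponds to the separation and nonsingularity conditions of [3, Theorem 2.1].

**Remark 2.1.** If $\theta_j$ is observable, then $F(u_0,v_0,\theta)\equiv0$ forces $\theta_j=\theta_{0j}$, and the $j$th coefficient vanishes in every linear relation among the functions in (A3). In particular, (A3) is automatic when all $\theta_j$ are observable. This is shown in the proof of Theorem 2.2.

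**Theorem 2.2.** *Assume (A1)–(A3), and let $0<\gamma<1$. There is an integer $M_\gamma\ge\sigma+\alpha$, depending only on $\gamma$, on $G,H,\rho$ and on the denominators in (A2), with the following property. For every $R$ there is a constant $C$ such that*
$$\|v-v_0\|_{C^\alpha}+\|\theta-\theta_0\|\le C\big(\|u-u_0\|_*+\|F(u,v,\theta)\|_*\big)^\gamma$$
*whenever $\theta\in\Theta$ and $\|u\|_{C^{M_\gamma}}+\|v\|_{C^{M_\gamma}}\le R$.*

The constant $C$ may depend on the true solution and on $g$. The estimate holds up to the boundary of $T$. Like the generalized stability estimates of Wang [27], it does not require $(u,v,\theta)$ to solve the system.

### 2.3. Two-Step Bayesian Method with Hidden Fields

The data $\mathbb D_n$ are independent pairs $(t_i,Y_i)$, $i\le n$, where $t_i$ has a positive continuous density $q_0$ on $T$. The true regression function is $f_0\in C^\infty(T)$, and $u_0=\Lambda(f_0)$. Put
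$$\omega=\psi''(f_0)q_0,\qquad \varepsilon_i=Y_i-\psi'(f_0(t_i)).$$

The first step is that of [3]. Write $f=\beta^TN$, where $N$ is the vector of the $J=(k_n+m-1)^s$ tensor product B-splines of order $m$ with $k_n-1$ equispaced interior knots in each coordinate. The coordinates of $\beta$ are a priori independent with density $\pi$.

**(A4)** The density $\pi$ is supported on a compact interval $I\subset\Xi$, on which it is positive and Lipschitz. The range of $f_0$ lies in the interior of $I$.

In the second step, a posterior draw $f$ is mapped to a minimizer $\chi_n(f)$ over $(W^M)^d\times\Theta$ of

$$R_f(v,\theta)=n\|F(\Lambda(f),v,\theta)\|_*^2+\|v\|_{W^M}^2.\tag{2.2}$$

Any measurable choice whose value is within $1/n$ of the infimum is allowed. Such a choice can be made from a countable dense set. The law of $\chi_n(f)$ given the data is the *projection posterior* $\Pi(\cdot\mid\mathbb D_n)$ of $(v,\theta)$.

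Criterion (2.2) combines profiling [21] with a weak residual [7], and involves no forward solver. The weak norm is chosen because the first-step posterior contracts in it at the rate $n^{-1/2}$, as in Castillo and Nickl [9].

**Theorem 2.3.** *Assume (A1)–(A4). Let $1/2<\gamma<1$, $M\ge M_\gamma+s$, and $k_n\asymp n^\delta$ with $1/m\le\delta<1/(7(s+\alpha))$.*

*(i) The projection posterior of $v$ contracts at $v_0$ at the rate $n^{-\gamma/2}$ in the supremum norm.*

*(ii) There is an open dense set $T_0\subset(0,1)^s$, depending on the true solution, such that the following holds. For $q\ge0$ and $w_1,\dots,w_q\in C_c^\infty(T_0;\mathbb R^d)$, let*
$$\eta=\Big(\theta,\int w_1^Tv,\dots,\int w_q^Tv\Big),$$
*with true value $\eta_0$. Then there is $A\in L_2(T;\mathbb R^{p+q})$ such that, in the bounded Lipschitz metric,*
$$d_{BL}\Big(\Pi\big(\sqrt n(\eta-\eta_0)\in\cdot\mid\mathbb D_n\big),\ \mathrm N(\mu_n,\Sigma)\Big)\to0$$
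*in probability, where*
$$\mu_n=\frac1{\sqrt n}\sum_{i=1}^n\frac{\varepsilon_iA(t_i)}{\omega(t_i)}\rightsquigarrow\mathrm N(0,\Sigma),\qquad\Sigma=\int\frac{AA^T}{\omega}.$$
*Equal-tailed credible intervals for a coordinate with $\Sigma_{jj}>0$ have asymptotically nominal coverage.*

*(iii) Suppose the truth belongs to a family of solutions $(\Lambda(f_\theta),v_\theta,\theta)$ that is smooth in $(t,\theta)$ for $\theta$ near $\theta_0$. Then the block of $\Sigma$ corresponding to $\theta$ is nonsingular.*

The family in (iii) need not be known. It forms a regular parametric submodel, so in that case the rate $n^{-1/2}$ for $\theta$ cannot be improved.

## 3. Proofs of the Main Results

For $E\in\mathcal A$, let $\mathcal I(E)$ be the radical of the ideal generated by all $D^rE$. Let $\mathcal J(E)$ be the smallest radical ideal that contains $E$ and is stable under all $D_j$ and $\partial^{(r)}$. Facts (F1)–(F3) are stated at the start of Section 4.

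**Proof of Theorem 2.1.** We use two auxiliary systems of the form (1.1).

The *doubled system* has hidden fields $(v,v')$ and parameters $(\theta,\theta')$, and both copies obey (1.1) with the same $u$. We write $a'$ for the copy of $a\in\mathcal A$ in the primed hidden variables.

The *tangent system* has hidden fields $(v,\dot v)$, parameters $(\theta,\dot\theta)$, and the additional equation $\partial\dot v/\partial t_1=\dot G$. Here $\dot a=\sum_{z\in Z}(\partial a/\partial z)\dot z$.

The maps $a\mapsto a'$ and $a\mapsto\dot a$ commute with all $D_j$ and $\partial^{(r)}$, as one checks on the indeterminates. Hence
$$\{a\in\mathcal A:a-a'\in\mathcal J(H-H')\}\quad\text{and}\quad\{a\in\mathcal A:\dot a\in\mathcal J(\dot H)\}$$
are subalgebras that contain $t,U,H$ and are stable under these derivations. Both therefore contain $\mathcal B$.

Apply Lemma 4.1 to the two systems, and let $Q\in\mathbb R[t,U]$ be the product of the two resulting nonzero polynomials. By (F1) and (F2), for all $b\in\mathcal B$ and all $r$,

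$$(D^rQ)(b-b')\in\mathcal I(H-H'),\qquad(D^rQ)\dot b\in\mathcal I(\dot H).\tag{3.1}$$

Take $K$, $\kappa$ and $\mathcal G$ from Lemma 4.2 for this $Q$. That lemma gives (i).

For (ii), fix $b$. By (3.1) there are an integer $l$ and finitely many polynomials $C_{r\mu}$ such that

$$\big((D^rQ)(b-b')\big)^l=\sum_\mu C_{r\mu}\,(D^\mu H-D^\mu H'),\qquad|r|\le\kappa.\tag{3.2}$$

Choose $L$ at least as large as the order of every variable of $U$ occurring in (3.2), in $b$, or in $D^\mu H$ and $D^\mu\rho$ for $|\mu|$ up to the largest order in (3.2). If $j^Lu(t)=j^Lu'(t)$, then at $t$
$$(D^\mu H)[u,v',\theta']=(D^\mu H)[u',v',\theta']=D^\mu\big(g(\rho[u'])\big)=D^\mu\big(g(\rho[u])\big)=(D^\mu H)[u,v,\theta].$$
So the right side of (3.2) vanishes. By Lemma 4.2, $(D^rQ)[u](t)\ne0$ for some $|r|\le\kappa$. Thus $b[u,v,\theta](t)=b[u,v',\theta'](t)=b[u',v',\theta'](t)$.

For (iii), statement (2.1) shows that each $D^rH$ has the same value at $t$ on both triples. The analytic functions $H[u,v,\theta]$ and $H[u,v',\theta']$ then have the same Taylor series, so they coincide near $t$. The right side of (1.2) depends only on $u$, and the claim follows. ∎

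**Proof of Theorem 2.2.** Let $\mathcal L$ be the derivative of $(v,\theta)\mapsto F(u_0,v,\theta)$ at $(v_0,\theta_0)$. For $h=(\dot v,\dot\theta)$ we have $\mathcal Lh=(\partial\dot v/\partial t_1-\dot G,\dot H)$. Write $\|h\|_{C^j}=\|\dot v\|_{C^j}+\|\dot\theta\|$. The integers $L,l$ below depend only on the model and the denominators.

*Step 1: two consequences of (3.1).* For functions that need not satisfy (1.1), the chain rule gives

$$\frac{\partial}{\partial t_1}\big(a[u,v,\theta]\big)-(D_1a)[u,v,\theta]=\sum_{i,r}\frac{\partial a}{\partial v_i^{(r)}}[u,v,\theta]\,D^rF_{1,i}.\tag{3.3}$$

There is no discrepancy for $D_2,\dots,D_s$. By induction, $(D^\mu H)[u_0,v,\theta]-(D^\mu H)[u_0,v_0,\theta_0]$ is a finite linear combination of derivatives of $F(u_0,v,\theta)$. Its coefficients are polynomials in $t$, $\theta$ and derivatives of $u_0,v$.

By (A1), Lemma 4.2 and compactness, $\max_{|r|\le\kappa}|(D^rQ)[u_0]|$ is bounded away from zero on $T$. So (3.2) gives, for $L$ large enough and $v$ in a bounded subset of $C^{L+\alpha}$,

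$$\|b[u_0,v,\theta]-b[u_0,v_0,\theta_0]\|_\infty^l\lesssim\|F(u_0,v,\theta)\|_{C^L}.\tag{3.4}$$

Now let $z$ be observable with denominator $c$, and put $b=cz$. Since $c\dot z=\dot b-z\dot c$, relation (3.1) gives identities
$$\big((D^rQ)\,c\,\dot z\big)^l=\sum_\mu\tilde C_{r\mu}D^\mu\dot H,\qquad|r|\le\kappa.$$
Each $D^\mu\dot H$ is linear in the dotted variables. Taking homogeneous parts, we may assume that $\tilde C_{r\mu}$ is homogeneous of degree $l-1$ in them.

Apply (3.3) to the tangent system, with the undotted variables evaluated at the true solution. It shows that $D^\mu\dot H$ evaluates to a linear combination of derivatives of $\mathcal Lh$, with smooth coefficients independent of $h$. Hence, for all $h$ and all $t\in T$,

$$|\dot z(t)|^l\lesssim\|j^L(\mathcal Lh)(t)\|\,\big(\|j^L\dot v(t)\|+\|\dot\theta\|\big)^{l-1}.\tag{3.5}$$

We take $L,l$ common to the finitely many cases needed for (A2).

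If $\theta_j$ is observable with denominator $c$, apply (3.4) with $v=v_0$ to $c$ and $c\theta_j$, and apply (3.5) with $\dot v=0$ to $z=\theta_j$. This proves Remark 2.1.

*Step 2: continuity.* Fix $\lambda<1$, close enough to one that
$$a=1+l(1/\lambda-1)<2\quad\text{and}\quad\lambda/a\ge\gamma.$$
Choose $M_\gamma\ge\sigma+\alpha$ so that Lemma 4.3, with order $L+\alpha$ and exponent $\lambda$, holds on bounded subsets of $C^{M_\gamma-\alpha}$. For $(u,v,\theta)$ as in the theorem, put
$$h=(v-v_0,\theta-\theta_0),\qquad X=\|h\|_{C^{L+\alpha}},\qquad\epsilon=\|F(u_0,v,\theta)\|_{C^L}.$$

Consider any sequence of such triples with $\epsilon\to0$. Let $c_i$ be the denominator of $v_i$. Applying (3.4) to $c_i$ and $c_iv_i$ shows that $v\to v_0$ uniformly, and hence in $C^{L+\alpha}$ by Lemma 4.3. Then $F(u_0,v_0,\theta)\to0$, so $\theta\to\theta_0$ by (A3) and compactness. Thus $X\to0$.

*Step 3: the exponent.* Put $y=\epsilon+X^2$. Taylor's formula gives $\|\mathcal Lh\|_{C^L}\lesssim y$ and $y\lesssim X\lesssim1$. By (3.5),
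$$\|v-v_0\|_\infty\lesssim(yX^{l-1})^{1/l}.$$
The linear independence in (A3) gives
$$\|\theta-\theta_0\|\lesssim\|\mathcal L(0,\theta-\theta_0)\|_\infty\lesssim y+\|v-v_0\|_{C^\alpha}.$$
With Lemma 4.3 we obtain
$$X\lesssim\|v-v_0\|_\infty^\lambda+y\lesssim(yX^{l-1})^{\lambda/l},$$
that is, $X^a\lesssim\epsilon+X^2$.

For small $\epsilon$, Step 2 and $a<2$ allow us to absorb $X^2$, so $X\lesssim\epsilon^{1/a}$. For the remaining $\epsilon$ this bound holds because $X$ is bounded. Finally, Lemma 4.3 gives
$$\epsilon\lesssim\|u-u_0\|_{C^{L+\alpha}}+\|F(u,v,\theta)\|_{C^L}\lesssim\big(\|u-u_0\|_*+\|F(u,v,\theta)\|_*\big)^\lambda.$$
Since $\lambda/a\ge\gamma$, the theorem follows. ∎

**Proof of Theorem 2.3.** Stochastic order symbols refer to the joint law of the data and a posterior draw $f$. By Markov's inequality, an event of vanishing joint probability has posterior probability tending to zero in probability. Write
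$$\zeta_n=\sqrt n(f-f_0),\qquad(\hat v,\hat\theta)=\chi_n(f),\qquad\hat h=(\hat v-v_0,\hat\theta-\theta_0).$$

Let $\mathcal K$ be the derivative of $f\mapsto F(\Lambda(f),v_0,\theta_0)$ at $f_0$. It is a linear differential operator of order at most $\alpha$ with smooth coefficients. By Lemma 4.5, $\xi_n=\mathcal K\zeta_n$ is bounded in probability in $W^{-s-\alpha}$. By compact embedding it is tight in $W^{-\sigma}$.

The same lemma gives $\|f-f_0\|_{C^\alpha}^2=o_P(n^{-1/2})$. So for any $h=(\dot v,\dot\theta)$ with $\|h\|_{C^\alpha}=o_P(n^{-1/4})$, Taylor's formula gives, in the supremum norm,

$$\sqrt n\,F(\Lambda(f),v_0+\dot v,\theta_0+\dot\theta)=\xi_n+\sqrt n\,\mathcal Lh+o_P(1).\tag{3.6}$$

*Step 1: a preliminary rate.* Taking $h=0$ shows that $R_f(v_0,\theta_0)=O_P(1)$. Hence
$$\|\hat v\|_{W^M}=O_P(1),\qquad\|F(\Lambda(f),\hat v,\hat\theta)\|_*=O_P(n^{-1/2}).$$
By Sobolev embedding, $\|\hat v\|_{C^{M_\gamma}}=O_P(1)$. Expanding in $f$ alone gives
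$$F(\Lambda(f),\hat v,\hat\theta)-F(u_0,\hat v,\hat\theta)=n^{-1/2}\hat{\mathcal K}\zeta_n+o_P(n^{-1/2}).$$
The operator $\hat{\mathcal K}$ has order at most $\alpha$, and its coefficients are $O_P(1)$ in $C^\sigma$. Thus $\|\hat{\mathcal K}\zeta_n\|_*=O_P(1)$, and $\|F(u_0,\hat v,\hat\theta)\|_*=O_P(n^{-1/2})$.

Theorem 2.2 with $u=u_0$ now gives $\|\hat h\|_{C^\alpha}=O_P(n^{-\gamma/2})$. This proves (i). As $\gamma>1/2$, it also shows that (3.6) applies to $\hat h$.

*Step 2: linearization of the projection.* Let $\mathcal P$ be the orthogonal projection in $(W^{-\sigma})^{d+1}$ onto the closure of $\{\mathcal Lh:h\in(W^M)^d\times\mathbb R^p\}$. The $W^M$ norm is lower semicontinuous under uniform convergence, so $\|\hat v\|_{W^M}^2\ge\|v_0\|_{W^M}^2-o_P(1)$. By (3.6),

$$R_f(\hat v,\hat\theta)\ge\|\xi_n-\mathcal P\xi_n\|_*^2+\|\mathcal P\xi_n+\sqrt n\,\mathcal L\hat h\|_*^2+\|v_0\|_{W^M}^2-o_P(1).\tag{3.7}$$

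Fix $\epsilon>0$. By tightness there are finitely many nonrandom $h_j$ such that, for large $n$,
$$\min_j\|\mathcal P\xi_n+\mathcal Lh_j\|_*<\epsilon$$
with probability at least $1-\epsilon$. The points $(v_0,\theta_0)+n^{-1/2}h_j$ are admissible for large $n$, because $\theta_0$ is interior. Applying (3.6) to them shows that, on this event,
$$\inf R_f\le\|\xi_n-\mathcal P\xi_n\|_*^2+\epsilon^2+\|v_0\|_{W^M}^2+o_P(1).$$
Comparing with (3.7) and letting $\epsilon\to0$, we obtain

$$\|\sqrt n\,\mathcal L\hat h+\mathcal P\xi_n\|_*=o_P(1).\tag{3.8}$$

*Step 3: the limit law.* Take $T_0$ from Lemma 4.4. For each coordinate of $\eta$, that lemma provides a smooth compactly supported $\phi_j$ with $\eta_j-\eta_{0j}=\langle\phi_j,\mathcal L\hat h\rangle$. The brackets denote the pairing of $W_0^\sigma$ with $W^{-\sigma}$.

The functional $\zeta\mapsto-\langle\phi_j,\mathcal P\mathcal K\zeta\rangle$ is bounded on $L_2$, so it has a representer $A_j\in L_2$. By (3.8),
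$$\sqrt n(\eta-\eta_0)=\int A\zeta_n+o_P(1).$$
Lemma 4.5(c) gives the asserted posterior limit, and the central limit theorem gives $\mu_n\rightsquigarrow\mathrm N(0,\Sigma)$.

If $\Sigma_{jj}>0$, the posterior $a$-quantile of $\sqrt n(\eta_j-\eta_{0j})$ is $\mu_{nj}+\Sigma_{jj}^{1/2}z_a+o_P(1)$, where $z_a$ is the standard normal quantile. The coverage statement follows.

*Step 4: nonsingularity.* Differentiate $F(\Lambda(f_\theta),v_\theta,\theta)=0$ with respect to $\theta_k$ at $\theta_0$. This gives $\mathcal K\dot f_k=-\mathcal Lh_k$, where the parameter component of $h_k$ is the $k$th unit vector. Therefore, for $j,k\le p$,
$$\int A_j\dot f_k=\langle\phi_j,\mathcal Lh_k\rangle=\mathbf 1\{j=k\}.$$
So $A_1,\dots,A_p$ are linearly independent, which proves (iii). ∎

## 4. Auxiliary Lemmas

We use three classical facts about commutative algebras over a field of characteristic zero; see Kolchin [17, Chapters I and III]. A *differential ideal* is an ideal stable under a given finite family of commuting derivations.

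**(F1)** A derivation that preserves an ideal preserves its radical.

**(F2)** If a radical ideal is preserved by a derivation $D$ and contains $xy$, then it contains $xDy$.

**(F3)** (Ritt–Raudenbush.) Suppose an algebra is generated over a differential field by finitely many elements and their derivatives. Then its radical differential ideals satisfy the ascending chain condition, and each is a finite intersection of prime differential ideals.

The first lemma says that coefficients may be read off from an identity in $u$, unless $u$ satisfies one fixed PDE. For $s=1$ it is close to the comparison of observation spaces in [28]. For $s>1$ the state space is infinite-dimensional, and the chain condition for the derivations $D_2,\dots,D_s$ takes the place of finite dimension.

**Lemma 4.1.** *Let $\mathcal A$ be the algebra of any system of the form (1.1), and let $E\in\mathcal A$. There is a nonzero $Q\in\mathbb R[t,U]$ such that $Q\,\mathcal J(E)\subset\mathcal I(E)$.*

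**Proof.** Extend all derivations to $\tilde{\mathcal A}=\mathbb R(t,U)[Z]$. Let $\mathcal I_j$ be the ideal of $\tilde{\mathcal A}$ generated by the $D^rE$ with $r_1\le j$. It is stable under $D_2,\dots,D_s$, and so is its radical by (F1).

Apply (F3) with only these derivations, over the field $\mathbb R(t,U)$. (For $s=1$, use Hilbert's basis theorem.) The radicals of the $\mathcal I_j$ are constant from some index $j_0$ on. Their common value $\tilde{\mathcal I}$ is the radical of the ideal generated by all $D^rE$, so it is also stable under $D_1$.

The derivations $D_2,\dots,D_s$ do not increase the first index of a variable $u^{(\mu)}$. Hence the generators of $\mathcal I_{j_0}$ involve only variables $u^{(\mu)}$ with $\mu_1\le j_1$, for some $j_1$. If $\mu_1>j_1$, then $\partial^{(\mu)}$ annihilates these generators. It therefore preserves $\mathcal I_{j_0}$, and by (F1) it preserves $\tilde{\mathcal I}$.

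Next,

$$\partial^{(\mu)}D_1-D_1\partial^{(\mu)}=\partial^{(\mu-e_1)}\qquad\text{if }\mu_1\ge1.\tag{4.1}$$

Indeed, both sides are derivations, and they agree on $t$, $\theta$ and $U$. Both vanish on $v_i^{(r)}$, because $D^rG_i$ involves only variables of $U$ with first index zero. Descending induction on $\mu_1$, using (4.1), shows that every $\partial^{(\mu)}$ preserves $\tilde{\mathcal I}$. Thus $\mathcal J(E)\subset\tilde{\mathcal I}\cap\mathcal A$.

Now apply (F3) to $\mathcal A$, with all $s$ derivations. It shows that $\mathcal J(E)$ is the smallest radical differential ideal containing some finite set $a_1,\dots,a_k$. Since $a_i\in\tilde{\mathcal I}$, clearing denominators gives a nonzero $Q\in\mathbb R[t,U]$ with $Qa_i\in\mathcal I(E)$ for all $i$. The set $\{a:Qa\in\mathcal I(E)\}$ is a radical ideal, and it is differential by (F2). Hence it contains $\mathcal J(E)$. ∎

The next lemma shows that, for almost every source, no solution satisfies that PDE, even to high order at a single regular point. We use the fact that closures and semialgebraic images of a semialgebraic set are semialgebraic and have no larger dimension [4, Chapter 2].

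**Lemma 4.2.** *Let $Q\in\mathbb R[t,U]$ be nonzero. There are integers $K,\kappa$ and a set $\mathcal G$ satisfying Theorem 2.1(i) such that*
$$\max_{|r|\le\kappa}|(D^rQ)[u](t)|>0$$
*for every $g\in\mathcal G$, every solution $(u,v,\theta)$, and every point $t$ regular for $u$.*

**Proof.** Let $\mathcal R_L=\mathbb R[t,u^{(r)}:|r|\le L]$, and choose $q$ with $Q\in\mathcal R_q$. Let $\mathcal I$ be the radical differential ideal of $\mathbb R[t,U]$ generated by $Q$, and let $\mathcal V_L$ be the real zero set of $\mathcal I\cap\mathcal R_L$. We claim that

$$\dim\mathcal V_L=O(L^{s-1}).\tag{4.2}$$

By (F3), it suffices to prove this with $\mathcal I$ replaced by a prime differential ideal $\mathfrak p$ containing $Q$. Choose a nonzero $P\in\mathfrak p\cap\mathcal R_q$ of least total degree. It involves a variable of $U$. Otherwise it would be a nonconstant polynomial in $t$, and one of its derivatives would contradict minimality.

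Order the multi-indices first by length and then lexicographically. Let $u^{(\nu)}$ be the highest variable in $P$. By minimality, $\partial^{(\nu)}P\notin\mathfrak p$. For $r\ne0$,
$$D^rP=(\partial^{(\nu)}P)\,u^{(\nu+r)}+\text{a polynomial in }t\text{ and variables lower than }u^{(\nu+r)}.$$
So in the fraction field of $\mathcal R_L/(\mathfrak p\cap\mathcal R_L)$, each $u^{(\nu+r)}$ with $0<|r|\le L-q$ is a rational function of $t$ and lower variables. The transcendence degree of this field is therefore at most
$$s+1+\binom{L+s}{s}-\binom{L-q+s}{s},$$
which proves (4.2).

Given $K\ge1$, put $L=\alpha(K+1)$. The polynomials $D^rH$ and $D^r\rho$ with $|r|\le K$ involve only variables of order at most $L$. The number of such variables in $Z$ is
$$d_L=p+d\binom{L+s-1}{s-1}=O(K^{s-1}).$$

At a regular point $t$ of a solution, put $y=\rho[u](t)$. Differentiating (1.2) and inverting the chain rule expresses $(y,j^Kg(y))$ as a fixed rational function of $t$, $j^Lu(t)$ and these $d_L$ variables. Its denominators are powers of $\det(D_j\rho_i)$.

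Let $\mathcal S$ be the closure of the image, under this rational map, of the part of $\mathcal V_L\times\mathbb R^{d_L}$ where the determinant is nonzero. Then $\mathcal S$ is semialgebraic of dimension $O(K^{s-1})$. Fix $K$ so large that $\dim\mathcal S<\binom{K+s}{s}$, and define
$$\mathcal G=\{g:(y,j^Kg(y))\notin\mathcal S\text{ for all }y\in\mathbb R^s\}.$$

Given $g_0$, map $(y,z)$ to the unique polynomial $P$ of degree at most $K$ with $j^K(g_0+P)(y)=z$. This map is smooth, and its target has dimension $\binom{K+s}{s}$. The set $\mathcal S$ is a finite union of manifolds of smaller dimension, so its image is a null set. This proves Theorem 2.1(i).

Finally, $\mathcal I\cap\mathcal R_L$ has finitely many generators. Choose $\kappa$ so that a power of each lies in the ideal generated by the $D^rQ$ with $|r|\le\kappa$. If all these $D^rQ$ vanish at a regular point $t$ of a solution, then $(t,j^Lu(t))\in\mathcal V_L$. Hence $(y,j^Kg(y))\in\mathcal S$, and $g\notin\mathcal G$. ∎

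**Lemma 4.3.** *For every integer $L$ and every $0<\lambda<1$ there is $M>L$ such that*
$$\|w\|_{C^L}\lesssim\|w\|_*^\lambda\lesssim\|w\|_\infty^\lambda$$
*on bounded subsets of $C^M$.*

**Proof.** Take a kernel in $C_c^\infty((0,1)^s)$ with integral one and vanishing moments of orders $1,\dots,M$. Given $t\in T$ and $\epsilon\le1/2$, scale it by $\epsilon$, translate it to $t$, and reflect coordinates so that its support lies in the interior of $T$. Testing $D^rw$ against it, for $|r|\le L$, gives
$$|D^rw(t)|\lesssim\epsilon^{-(L+\sigma+s)}\|w\|_*+\epsilon^{M-L}\|w\|_{C^M}.$$
For small $\|w\|_*$, take $\epsilon=\|w\|_*^{1/(M+\sigma+s)}$. The resulting exponent $(M-L)/(M+\sigma+s)$ exceeds $\lambda$ for large $M$. For the remaining $w$ the first bound is trivial. The second bound holds because $L_\infty$ embeds in $W^{-\sigma}$. ∎

**Lemma 4.4.** *Assume (A1)–(A3). There is an open dense set $T_0\subset(0,1)^s$ with the following property. For every $a\in\mathbb R^p$ and $w\in C_c^\infty(T_0;\mathbb R^d)$, there is $\phi\in C_c^\infty(T_0;\mathbb R^{d+1})$ such that*
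$$a^T\dot\theta+\int w^T\dot v=\int\phi^T\mathcal Lh\qquad\text{for all }h=(\dot v,\dot\theta)\in(C^\alpha)^d\times\mathbb R^p.$$

**Proof.** By density we may take $\dot v$ smooth. Put $x=(j^{L+\alpha}\dot v(t),\dot\theta)$. Then $j^L(\mathcal Lh)(t)=B(t)x$ and $\dot v(t)=Ex$, for a smooth matrix function $B$ and a constant matrix $E$. Every vector $x$ arises from some $h$, so (3.5) gives $\ker B(t)\subset\ker E$. Equivalently, $E=EB(t)^+B(t)$, where $B^+$ is the Moore–Penrose inverse.

Let $T_0$ be the set of interior points near which $B$ has constant rank. It is open and dense, and $B^+$ is smooth on it. On $T_0$ we have $\dot v=EB^+j^L(\mathcal Lh)$. Multiplying by $w^T$ and integrating by parts proves the case $a=0$.

For general $a$, write $\mathcal Lh=\mathcal L_v\dot v+F_\theta\dot\theta$. The columns of $F_\theta$ are continuous and linearly independent, so they remain independent on the dense set $T_0$. Hence there is $\phi_1\in C_c^\infty(T_0;\mathbb R^{d+1})$ with $\int\phi_1^TF_\theta=a^T$. Then
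$$a^T\dot\theta=\int\phi_1^T\mathcal Lh-\int(\mathcal L_v^*\phi_1)^T\dot v,$$
where $\mathcal L_v^*$ is the formal adjoint. Now apply the first case to $w-\mathcal L_v^*\phi_1$. ∎

The last lemma rests on posterior normality in a generalized linear model of growing dimension, due to Ghosal [13] and used in [3]. Our dimension grows slowly enough for a short direct proof.

**Lemma 4.5.** *Assume (A4), and let $k_n$ be as in Theorem 2.3. For a posterior draw $f$ and $\zeta_n=\sqrt n(f-f_0)$, the following hold.*

*(a) $\|f-f_0\|_{C^\alpha}=o_P(n^{-1/4})$.*

*(b) $\|\zeta_n\|_{W^{-s}}=O_P(1)$.*

*(c) For each vector-valued $A\in L_2$, the bounded Lipschitz distance between the posterior law of $\int A\zeta_n$ and $\mathrm N(\mu_n,\Sigma)$ tends to zero in probability. Here $\mu_n$ and $\Sigma$ are defined from $A$ as in Theorem 2.3.*

**Proof.** We use the following standard properties of B-splines [23, Chapters 4, 6 and 12].

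- They are nonnegative and sum to one, and $\|\beta^TN\|_{C^\alpha}\lesssim k_n^\alpha\max_j|\beta_j|$.
- The eigenvalues of $V=\int NN^T\omega$ are of order $1/J$.
- The quasi-interpolant $f_*=\beta_*^TN$ satisfies $\|f_*-f_0\|_{C^j}\lesssim k_n^{j-m}$ for $j\le\alpha$, and its coefficients lie within $O(1/k_n)$ of the range of $f_0$.

Our choice of $k_n$ gives $k_n^{-m}\lesssim1/n$ and $J^{7/2}=o(\sqrt n)$.

The components of $\varphi=V^{-1/2}N$ are orthonormal in $L_2(\omega)$, and $\|\varphi(t)\|^2\lesssim J$. Put $z=\sqrt n\,V^{1/2}(\beta-\beta_*)$, so that
$$f=f_*+n^{-1/2}z^T\varphi,\qquad\|\beta-\beta_*\|\lesssim\sqrt{J/n}\,\|z\|.$$
The vector $\Delta_n=n^{-1/2}\sum_i\varepsilon_i\varphi(t_i)$ has mean zero and identity covariance matrix. A second moment bound in the Frobenius norm gives
$$\Big\|\frac1n\sum_i\psi''(f_0(t_i))\varphi(t_i)\varphi(t_i)^T-I_J\Big\|=O_P(J/\sqrt n).$$

For large $n$, the ball $\|z\|\le J$ lies in the support of the prior. By Taylor's formula, the log-likelihood ratio of $z$ to $0$ is, uniformly on this ball,
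$$z^T\Delta_n-\|z\|^2/2+O_P(J^{7/2}/\sqrt n).$$
The log prior density varies on the ball by $O(J^2/\sqrt n)$.

On the rest of the support, $f$ takes values in $I$, where $\psi''$ is bounded below. Since $\|\Delta_n\|=O_P(\sqrt J)$, the log-likelihood ratio there is at most $-c\|z\|^2$, with probability tending to one. The prior density ratio is at most $C^J$, and
$$C^J\int_{\|z\|>J}e^{-c\|z\|^2}dz\to0.$$
The corresponding integral over the ball is $(1+o_P(1))(2\pi)^{J/2}e^{\|\Delta_n\|^2/2}$. Thus the posterior of $z$ is within $o_P(1)$ of $\mathrm N(\Delta_n,I_J)$ in total variation. We may therefore take $z=\Delta_n+\Gamma$, with $\Gamma$ standard normal and independent of the data.

Since $\|z\|=O_P(\sqrt J)$, we get $\|f-f_0\|_{C^\alpha}=O_P(k_n^{\alpha+s}/\sqrt n)$. This gives (a).

Also $\zeta_n=z^T\varphi+o(1)$ uniformly. For an orthonormal basis $(w_j)$ of $W_0^s$, Bessel's inequality gives
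$$\mathrm E\|z^T\varphi\|_{W^{-s}}^2=2\sum_j\Big\|\int w_j\varphi\Big\|^2\le2\sum_j\int\frac{w_j^2}{\omega}.$$
The last sum is finite because $W_0^s\to L_2$ is Hilbert–Schmidt. This gives (b).

For (c), put $a_n=\int A\varphi^T$. Then $a_n\varphi$ is the $L_2(\omega)$-projection of $A/\omega$ on the splines, and it converges to $A/\omega$. Hence $a_n\Delta_n=\mu_n+o_P(1)$ and $a_na_n^T\to\Sigma$. Since $\int A\zeta_n=a_n\Delta_n+a_n\Gamma+o(1)$, the claim follows. ∎

## 5. Examples

In both examples we take $\rho=t$, assume $g\in\mathcal G$, and let $\theta_0$ be interior. Then (A1) holds for every solution.

### 5.1. A Three-Dimensional Flow Observed Through One Scalar

Let $t=(z,x_1,x_2,\tau)$, with $z$ vertical, range over a space-time cube inside a fluid. The temperature $u$ and the velocity $w$ satisfy the Boussinesq equations with known heating $g$:

$$\partial_\tau w+w\cdot\nabla w-\nu\Delta w+\nabla\mathsf p=\lambda u\,e_z,\qquad\nabla\cdot w=0,$$
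$$\partial_\tau u+w\cdot\nabla u-\theta_1\Delta u=g.$$

Only $u$ is observed. The parameter is $\theta=(\theta_1,1/\nu,\lambda/\nu)$. Even if $\theta_1$ were known, the last equation alone would give only the component of $w$ along $\nabla u$.

Write $w=(V,W)$ for the horizontal and vertical parts of the velocity, and put
$$\Omega=\partial_z(\partial_\tau V+w\cdot\nabla V)-\nabla_x(\partial_\tau W+w\cdot\nabla W).$$
Eliminating the pressure gives

$$\partial_zW=-\nabla_x\cdot V,\qquad\Delta(\partial_zV-\nabla_xW)=\theta_2\Omega+\theta_3\nabla_xu.\tag{5.1}$$

Use the first equation to remove $z$-derivatives of $W$, and solve the second for $\partial_z^3V$. This gives a system (1.1) with $t_1=z$ and $v=(V,\partial_zV,\partial_z^2V,W)$.

By (2.1), the coefficients $w$ and $\theta_1$ of $H$ lie in $\mathcal B$. So do all derivatives of $w$, and (A2) holds with denominator one.

The coefficient of $\partial_{x_1}u$ in $D_z^3V_1$ is $\theta_3$, so $\theta_3\in\mathcal B$. Then (5.1) gives $\theta_2\Omega_1\in\mathcal B$. The variable $\partial_\tau\partial_{x_1}u$ enters $D_z^2\Omega_1$ only through $D_\tau D_z^3V_1$, with coefficient $\theta_3$. Hence $\theta_2\theta_3\in\mathcal B$.

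If $\lambda\ne0$, all three parameters are therefore observable, and (A3) holds by Remark 2.1. Thus, for almost every heating, Theorems 2.2 and 2.3 apply to every smooth flow. Moreover, by Theorem 2.1 the velocity at a point is determined by a fixed number of derivatives of the temperature there. That number does not depend on the viscosity, the flow, or the container.

If $\lambda=0$, then $u$ is a passive dye, as in [20]. The velocity is determined in the same way. By Remark 2.1, condition (A3) reduces to $\Omega\not\equiv0$, which says that the horizontal vorticity is not harmonic in space throughout $T$.

Some restriction on the source is necessary. For $g=0$, every Navier–Stokes flow is compatible with $u=0$.

### 5.2. A Spatial Epidemic Observed Through Counts

Let $t=(\tau,x)$ with $s\ge2$. Let $v_1,v_2,u$ be the densities of susceptible, exposed and infective individuals, and let $g$ be a known rate of imported cases:

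$$\partial_\tau v_1=\theta_1\Delta v_1-\theta_4v_1u,\qquad\partial_\tau v_2=\theta_2\Delta v_2+\theta_4v_1u-\theta_5v_2,$$
$$\partial_\tau u-\theta_3\Delta u-\theta_5v_2+\theta_6u=g.$$

The responses are Poisson counts with mean $u=e^f$.

From $H$ we read off $\theta_3,\theta_6,e\in\mathcal B$, where $e=\theta_5v_2$. Put $a=\theta_4\theta_5v_1$ and $\tilde e=(\theta_2\Delta-\theta_5)e$. Then
$$D_\tau e=\tilde e+au,\qquad D_\tau a=\theta_1\Delta a-\theta_4au.$$
So $\tilde e$, $a$, $\theta_1\Delta a$ and $\theta_4a$ lie in $\mathcal B$.

The coefficients of $\partial_{x_1}^2u$ in $D_\tau(\theta_1\Delta a)$ and $D_\tau\tilde e$ are $-\theta_1\theta_4a$ and $\theta_2a$. The coefficient of $u$ in $D_\tau\tilde e$ is $\Delta(\theta_2a)-\theta_5a$, so $\theta_5a\in\mathcal B$ as well.

Suppose the true $\theta_4$, $\theta_5$ and $v_1$ are positive. Taking quotients shows that all six parameters and both hidden fields are observable. Thus (A2) and (A3) hold, and Theorem 2.3 gives $\sqrt n$ inference on all six parameters from the counts alone.

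## 6. Discussion

Theorem 2.1 covers every smooth solution, but only almost every source. A particular source of interest may be exceptional, as $g=0$ is in Section 5.1. The proofs use $g\in\mathcal G$ only to ensure that $Q[u_0]$ vanishes to bounded order, which is a property of the observed field alone. We have not determined when generic initial data can replace a generic source.

The integers $K$, $L$ and $M_\gamma$ come from chain conditions, and we have no explicit bounds for them. Theorem 2.3 is asymptotic at a fixed true solution. It concerns near-global minimizers of (2.2), which need not be convex, and we have not studied finite-sample performance.

The normal limit for averages of hidden fields is proved for weights supported in an open dense set. On the whole cube we obtain only the rate $n^{-\gamma/2}$. Finally, the credible intervals of Theorem 2.3 have correct coverage, but we do not claim that $\Sigma$ is the semiparametric efficiency bound.
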